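\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}[1]{\langle #1\rangle}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\err}{\mathcal E}
\newcommand{\Scale}{\mathsf{Scale}}
\newcommand{\Bypass}{\mathsf{Bypass}}
\newcommand{\Exit}{\mathsf{Exit}}

\title{\Large\bf Rounding Errors of the GTH Algorithm: Exact Orders in Scalar Form and a Nearly Linear Bound in Block-Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Grassmann, Taksar, and Heyman (GTH) computes every stationary probability of a finite Markov chain with a small relative error. In 1993, O'Cinneide bounded this error by $O(n^3u)$, where $n$ is the number of states and $u$ is the unit roundoff. We determine the true order of the error and show how to reduce it. We assume throughout that overflow and underflow do not occur.

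In the first part, we study the scalar algorithm, with sums evaluated from left to right. Its worst-case error has order $n^2u$ when elimination starts from the last state, and order $n^3u$ when it starts from the first state. Both lower bounds hold in binary round-to-nearest arithmetic, for large $n$ with $n^2u\le1$.

In the second part, we give a recursive block-form GTH algorithm with pairwise summation whose error is $O(nu\log^2n)$ for every irreducible chain. It uses no subtraction and no extra precision, and it has the same leading cost $2n^3/3$. Rounding the data alone can cause an error of order $nu$. For a censored matrix, provided that $nu\log^2n$ is small, the factor $n$ can be replaced by one plus the mean number of states visited during an excursion.
\end{abstract}

\section{Introduction}

Many performance measures, such as loss and failure probabilities, are determined by very small stationary probabilities. A numerical method for Markov chains should therefore control the relative error of each component. The GTH algorithm, due to Grassmann, Taksar, and Heyman~\cite{GTH} (see also Sheskin~\cite{Sheskin}), is the standard method with this property. It censors the chain one state at a time and never subtracts.

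Numerical evidence for its accuracy was reported by Heyman~\cite{Heyman}. O'Cinneide~\cite{OC93} then proved that the relative error of every component is $O(n^3u)$, whatever the transition probabilities are. His argument gives $O(n^2u)$ if the pivots are summed in higher precision. This type of analysis was carried over to triangular factors and diagonally dominant matrices by O'Cinneide~\cite{OC96}, Alfa, Xue and Ye~\cite{AXY}, and Dopico and Koev~\cite{DK}. The cubic factor passes into the bounds for methods built on the algorithm, for example in Nguyen and Poloni~\cite{NP}. A recent account is Iannazzo, Najafi Kalyani and Poloni~\cite{INP}.

Block-form versions were developed by Grassmann and Heyman~\cite{GH} and by O'Leary and Wu~\cite{OW}. Recursive halving of the matrix was used for Gaussian elimination by Toledo~\cite{Toledo}, and for entrywise accurate inversion without subtraction by Ghadiri, Nguyen and Yang~\cite{GNY}. To our knowledge, it was not known whether the cubic bound is attained, and no bound below $n^2u$ was available for any version that treats general chains in the working precision.

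Our starting point is two remarks of Bu and Zhao~\cite[Remarks 2.1 and 2.2]{BZ}. The first says that error control depends on eliminating from the last level rather than the first. The second says that stability survives in block-form. No error analysis is given for either. The first is surprising, since the cubic bound does not distinguish the two directions.

The paper has two parts, one for each remark. We prove that the direction of elimination changes the worst-case error by a factor of order $n$. We then prove that a suitable block-form is more accurate than the scalar form, in the worst case, by almost another factor of $n$. Both upper bounds come from charging rounding errors to \emph{rows} instead of elimination steps. A relative change of $\varepsilon$ in a single row changes the stationary probabilities by only $O(\varepsilon)$, however often that row is used afterwards.

Our contributions are listed below. All of them assume that there is no overflow or underflow.
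\begin{description}
\item[1.] For the scalar algorithm with left-to-right sums (Sections~\ref{sec:gth}--\ref{sec:lower}):
\begin{description}
\item[(a)] If elimination starts from the last state, the error is at most about $11n^2u$, and at most about $22nwu$ for bandwidth $w$ (see Theorem~\ref{thm:quadratic}).
\item[(b)] For large $n$ with $n^2u\le1$, an error of $n^2u/40$ occurs in binary round-to-nearest arithmetic. If elimination starts from the first state, an error of $n^3u/70$ occurs (see Theorem~\ref{thm:lower}).
\end{description}
\item[2.] For a recursive block-form algorithm with pairwise sums (Sections~\ref{sec:block}--\ref{sec:censored}):
\begin{description}
\item[(c)] The error is $O(nu\log^2n)$, at the same leading cost (see Theorem~\ref{thm:block}). For data that are rounded on input, this is optimal up to the logarithms (see Proposition~\ref{prop:data}).
\item[(d)] If $nu\log^2n$ is small, the error in a censored matrix is controlled by the mean number of states visited during an excursion (see Theorem~\ref{thm:censored}). For a fixed positive recurrent chain truncated at $n$ states, the rounding error in the matrix censored to a fixed set is then $O(u\log^2n)$ (see Corollary~\ref{cor:infinite}).
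\end{description}
\end{description}

Section~\ref{sec:example} evaluates the bounds for one chain, and Section~\ref{sec:final} states what remains open.

\section{GTH algorithm and floating-point arithmetic}\label{sec:gth}

Let $P=(p_{ij})$ be an irreducible transition matrix on $\{1,\ldots,n\}$, $n\ge2$, with stationary distribution $\pi$. The algorithm reads only the off-diagonal entries. Unless stated otherwise, these are floating-point numbers.

\medskip\noindent\textbf{Algorithm 1 (standard GTH algorithm).} All sums are evaluated in increasing order of the index.

\textbf{Forward elimination:} For $k=n,n-1,\ldots,2$, compute
\[
 s_k=\sum_{j<k}p_{kj},\qquad r_{ik}=p_{ik}/s_k\quad(i<k),\qquad
 p_{ij}\leftarrow p_{ij}+r_{ik}p_{kj}\quad(i,j<k,\ i\ne j).
\]

\textbf{Back substitution:} Set $x_1=1$ and $x_k=\sum_{i<k}x_ir_{ik}$ for $k=2,\ldots,n$. Return $x/\sum_ix_i$.

\medskip\noindent\textbf{Algorithm 1$^*$ (elimination from the first state).} The states $1,\ldots,n-1$ are eliminated in this order, as in an ordinary $LU$-decomposition. Sums are still evaluated in increasing order of the index.

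\medskip
After the renumbering $i\mapsto n+1-i$, Algorithm~1$^*$ becomes Algorithm~1 with sums evaluated in \emph{decreasing} order of the index. We always analyze it in this form.

We use the standard model of arithmetic~\cite{Higham}: each operation returns its exact result multiplied by $1+\delta$, with $|\delta|\le u<1$. Adding zero is exact. Put
\[
 \eta=-\log(1-u)=u+O(u^2).
\]
For nonnegative numbers, and entrywise for vectors, we write
\[
 y=x\rd{t}\quad\text{if}\quad e^{-t\eta}x\le y\le e^{t\eta}x .
\]
This relation is symmetric, and each rounding contributes $\rd1$. The counts $t$ add in products and quotients. An exact sum of nonnegative terms inherits the largest count among its terms. Computed quantities carry a hat, and the error is
\[
 \err=\max_i\bigl|\log(\hat\pi_i/\pi_i)\bigr| .
\]
To first order, $\err$ is the largest relative error of a component.

The lower bounds concern a concrete arithmetic, which we call \emph{binary round-to-nearest}. Significands have $d$ bits, $u=2^{-d}$, ties go to even, and exponents are unrestricted. In this arithmetic, rounding is monotone and $\fl(1+u)=1$.

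\section{Censored Markov chains and a quadratic bound}\label{sec:quadratic}

A \emph{rate matrix} is a nonnegative matrix $Q=(q_{ij})$ with zero diagonal. It defines a chain that jumps from $i$ to $j$ at rate $q_{ij}$. Put
\[
 L(Q)=\operatorname{diag}(Q\mathbf1)-Q .
\]
An \emph{invariant vector} of $Q$ is a nonzero row vector $x\ge0$ with $xL(Q)=0$. It is unique up to a factor if state~1 is accessible from every state. For the off-diagonal part of $P$, we have $L=I-P$.

The next lemma is a standard consequence of the tree and forest formulas; compare the perturbation bounds in~\cite{OC93,INP}.

\begin{lemma}[Row perturbations]\label{lem:row}
Let state $1$ be accessible from every state under the rate matrix $Q$. Suppose that $q'_{ij}=q_{ij}\rd{t_i}$ for all $i,j$, and put $T=\sum_it_i$.

\textbf{(i)} For every invariant vector $x$ of $Q$, there is an invariant vector $x'$ of $Q'$ with $x'=x\rd T$.

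\textbf{(ii)} Let $E$ be a set containing state $1$. For $l\notin E$ and $j\in E$, the probabilities under $Q$ and $Q'$ of first entering $E$ at $j$, starting from $l$, agree up to $\rd{2T}$.
\end{lemma}

\begin{proof}
Give a set of edges the product of its rates as its weight. We use two formulas from \cite[Chapter~6, Section~3]{FW}. First, the vector whose $i$th component is the total weight of the spanning trees directed towards $i$ is invariant. Second, among the spanning forests directed towards the root set $E$, the entrance probability in (ii) is the fraction of the weight carried by those in which $l$ leads to $j$. A tree or forest uses at most one entry of each row, so its weight changes by $\rd T$.
\end{proof}

\begin{theorem}[Quadratic bound]\label{thm:quadratic}
For every irreducible $P$, Algorithm~1 satisfies
\[
 \err\le 11n^2\eta .
\]
If $p_{ij}=0$ whenever $|i-j|>w$, then also $\err\le22nw\eta$.
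\end{theorem}

\begin{proof}
In this proof $p_{ij}$ denotes the original entry. For $i\ne j$, let $\hat a_{ij}$ be the value stored in position $(i,j)$ when state $\max(i,j)$ is eliminated. Rounding preserves zeros and positivity, so every pivot $\hat s_k$ is positive.

\smallskip
\emph{Step 1 (an exactly stochastic $G$-measure).} In the sum defining $\hat s_k$, the term $\hat a_{kj}$ passes through at most $k-j$ additions. Hence there are numbers $b_{kj}$ such that
\begin{equation}\label{eq:pivot}
 \hat s_k=\sum_{j<k}b_{kj}\quad\text{exactly},\qquad b_{kj}=\hat a_{kj}\rd{k-j}.
\end{equation}
Put $G_{kj}=b_{kj}/\hat s_k$ for $j<k$. The computed product $\fl(\hat r_{ik}\hat a_{kj})$ equals $\hat a_{ik}G_{kj}\rd{k-j+2}$. With $t=\max(i,j)$, it passes through $k-t$ additions in position $(i,j)$. Therefore
\begin{equation}\label{eq:computed}
 \hat a_{ij}=p_{ij}\rd{n-t}+\sum_{k>t}\hat a_{ik}G_{kj}\rd{(k-j+2)+(k-t)} .
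\end{equation}

\smallskip
\emph{Step 2 (the counts telescope).} With the same $G$, define exact numbers by
\[
 a_{ij}=p_{ij}+\sum_{k>t}a_{ik}G_{kj},\qquad t=\max(i,j).
\]
We claim that
\begin{equation}\label{eq:telescope}
 \hat a_{ij}=a_{ij}\rd{4(n-t)+t-j}.
\end{equation}
Use downward induction on $t$. The first term of \eqref{eq:computed} is within the claimed count. For $k>t$ we know that $\hat a_{ik}=a_{ik}\rd{4(n-k)}$, so the $k$th term has count
\[
 4(n-k)+2(k-t)+2+(t-j)\le4(n-t)+(t-j).
\]
This proves \eqref{eq:telescope}. Together with \eqref{eq:pivot}, it gives, for $i,j<k$,
\begin{equation}\label{eq:rowcol}
 \hat a_{ik}=a_{ik}\rd{4(n-k)},\qquad b_{kj}=a_{kj}\rd{4(n-k)+2(k-j)} .
\end{equation}

\smallskip
\emph{Step 3 (one perturbed row for each censoring).} Let $C_k$ be the rate matrix on $\{1,\ldots,k\}$ with off-diagonal entries
\[
 p_{ij}+\sum_{l>k}a_{il}G_{lj}.
\]
Its last row and column have entries $a_{kj}$ and $a_{ik}$, and $C_n$ is the off-diagonal part of $P$. Let $C_k'$ be $C_k$ with its last row replaced by $(b_{kj})$. Censoring state $k$ out of $C_k'$ adds $a_{ik}b_{kj}/\hat s_k=a_{ik}G_{kj}$ to position $(i,j)$. The result is exactly $C_{k-1}$. In particular, all these chains are irreducible.

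\smallskip
\emph{Step 4 (back substitution).} We show that $(\hat x_1,\ldots,\hat x_k)$ agrees with an invariant vector of $C_k$ up to $\rd{e_k}$, where
\[
 e_1=0,\qquad e_k=e_{k-1}+8(n-k)+3k-2 .
\]
Let $x$ be the invariant vector of $C_{k-1}$ given by the induction hypothesis. Appending $x_k=\sum_{i<k}x_ia_{ik}/\hat s_k$ yields an invariant vector of $C_k'$. Each term of $\hat x_k$ undergoes one division, one multiplication and at most $k-2$ additions. Thus, by \eqref{eq:rowcol},
\[
 \hat x_k=x_k\rd{e_{k-1}+4(n-k)+k}.
\]
The matrices $C_k'$ and $C_k$ differ in one row only. By \eqref{eq:rowcol} and Lemma~\ref{lem:row}, passing to $C_k$ adds at most $4(n-k)+2(k-1)$ to the count. This completes the induction.

Summation gives $2e_n=11n^2-25n+14$. After the normalization, $\err\le(2e_n+n)\eta\le11n^2\eta$.

\smallskip
\emph{Step 5 (banded matrices).} Elimination preserves the band, and row $i$ is changed only by pivots $k\le i+w$. For the entries of row $i$ inside the band, we may therefore replace $n$ by $\min(n,i+w)$ in \eqref{eq:computed} and \eqref{eq:telescope}. The two counts in \eqref{eq:rowcol} become $4w-4$ and $6w$. Each term of $\hat x_k$ undergoes at most $w+1$ roundings. We can thus take $e_k=e_{k-1}+11w-3$, and then $2e_n+n\le22nw$.
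\end{proof}

\begin{remark}\label{rem:cubic}
With an arbitrary order of summation, \eqref{eq:pivot} holds only with the count $n$. Each term of \eqref{eq:computed} then has count $O(n)$, and the counts in \eqref{eq:rowcol} become $O(n^2)$. The same proof recovers O'Cinneide's bound $\err=O(n^3\eta)$. This applies in particular to Algorithm~1$^*$.
\end{remark}

\begin{remark}
The matrix $G$ is a computed version of the $G$-measure in the $RG$-factorization~\cite{BZ}. Its paths are the successive minima of the chain. Algorithm~1 pays for a downward jump in proportion to its length, so a whole path costs $O(n)$ roundings. Algorithm~1$^*$ can pay order $n$ for every jump of length one.
\end{remark}

\section{Lower bounds and the elimination order}\label{sec:lower}

We now show that the quadratic and the cubic bound both have the correct order. The examples contain a long descending corridor in which rounding creates probability mass. The corridor is shared by about $n/3$ rows, which multiplies the effect.

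\begin{theorem}[Attained errors]\label{thm:lower}
There is an absolute constant $n_0$ such that the following hold in binary round-to-nearest arithmetic whenever $n\ge n_0$ and $n^2u\le1$.

\textbf{(a)} For some irreducible chain with $n$ states, Algorithm~1 has $\err\ge n^2u/40$. This remains true for any order of summation, and also if each sum is formed exactly and rounded once.

\textbf{(b)} For some irreducible chain with $n$ states, Algorithm~1$^*$ has $\err\ge n^3u/70$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/3\rfloor\ge4$. Consider the rates
\begin{equation}\label{eq:example}
 p_{k,k-1}=1\quad(2\le k\le n),\qquad p_{in}=1\quad(1\le i<m),\qquad
 p_{kj}=u\quad(k\ge m+2,\ j\in J_k),
\end{equation}
with all other off-diagonal entries zero. Take $J_k=\{m\}$ for (a), and $J_k=\{m,\ldots,k-2\}$ for (b). The chain is irreducible, and its row sums are at most $2$. Halving the rates and filling in the diagonal gives a transition matrix. Halving changes no relative rounding error, so we work with \eqref{eq:example}.

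\smallskip
\emph{Step 1 (the exact solution).} From state $n$, the chain first enters $\{1,\ldots,m\}$ at $m$. The chain censored to this set therefore has rates $1$ from $k$ to $k-1$, and from every $i<m$ to $m$. Balancing the flow across each cut gives $\pi_k=\sum_{i<k}\pi_i$ for $2\le k\le m$. Hence
\[
 \pi_m/\pi_1=2^{m-2}.
\]

\smallskip
\emph{Step 2 (the computed solution).} Rows $m,\ldots,n$ have no entries to the right of the diagonal, so elimination never changes them. We have $\hat s_k=1$ for all $k>m$. Indeed, in (a) the only possible nonzero terms are one $1$ and one $u$. In (b) the sum starts with $p_{k,k-1}=1$, and every subsequent $u$ is lost.

The rows $i<m$ undergo identical operations in columns $m,\ldots,n$. For $k\ge m$, let $y_k$ be their common entry in column $k$ when $k$ is eliminated. Thus $y_n=1$. Put $y=y_m$.

For $k\le m$, the only nonzero entry of the pivot row is $p_{k,k-1}=1$. The remaining eliminations are therefore exact, and each moves the value $y$ one column to the left. So $\hat r_{ik}=y$ for all $i<k\le m$, and
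\[
 \hat x_k=\Bigl(y\sum_{i<k}\hat x_i\Bigr)\rd{k-1},\qquad
 \hat x_m=y(1+y)^{m-2}\rd{m(m-1)/2}.
\]
Also $\hat\pi_m/\hat\pi_1=\hat x_m\rd2$ and $(1+y)/2\ge\sqrt y$. The logarithmic error of this ratio is at most $2\err$, and $m(m-1)/2+2\le m^2/2$. We obtain
\begin{equation}\label{eq:lower}
 \err\ge\frac m4\,(\log y-m\eta).
\end{equation}
Below, $o(1)$ refers to $n\to\infty$, uniformly in $u\le n^{-2}$.

\smallskip
\emph{Step 3 (case (a)).} Here $y_k=1$ for $k>m$. Position $(i,m)$ receives $n-m-1$ terms equal to $u$, which are added exactly, and then one term equal to $1$. Thus
\[
 y=\fl\bigl(1+(n-m-1)u\bigr)\ge1+(n-m-2)u .
\]
By \eqref{eq:lower}, $\err\ge(1/36-o(1))n^2u$.

\smallskip
\emph{Step 4 (case (b)).} For $m\le j<n$, position $(i,j)$ receives the terms $uy_n,\ldots,uy_{j+2}$, followed by $y_{j+1}$. Since rounding is monotone, all $y_k$ are at least $1$. For the same reason, the computed partial sum before the last term is at least the floating-point number $(n-j-1)u$. Hence
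\[
 y_j\ge(1-u)\bigl(y_{j+1}+(n-j-1)u\bigr).
\]
Iterating, and using $n-m\ge2m$, we get
\begin{equation}\label{eq:y}
 \log y\ge\log(1+z)-n\eta,\qquad z=m(2m-1)u .
\end{equation}
Since $z\le2/9$, we have $\log(1+z)\ge8z/9$. By \eqref{eq:lower}, $\err\ge(4/243-o(1))n^3u$.
\end{proof}

\begin{remark}
The advantage of starting from the last state does not come from the smallness of the tail probabilities, which is the explanation offered in~\cite{BZ}. Multiplying row $i$ by a power of two divides the $i$th component of the invariant vector by that power. It changes no relative rounding error before the final normalization. In the examples, $\pi$ can therefore be made monotone in either direction. We can also arrange that $\pi_1,\pi_m\ge1/4$, so the errors are not confined to small components.
\end{remark}

\section{Block-form GTH algorithm with a nearly linear bound}\label{sec:block}

We now turn to the second part. By Theorem~\ref{thm:lower}(a), better summation alone cannot improve the order $n^2u$. The obstacle is that a row may be rewritten about $n$ times. In the following algorithm, each row is rewritten $O(\log n)$ times.

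\subsection{The algorithm}

The algorithm maintains a rate matrix $Q$, initially the off-diagonal part of $P$. It uses two operations. Each has a \emph{back step}, which is applied later to a row vector $x$.

\begin{description}
\item[$\Scale(A)$.] For $i\in A$, compute and save $s_i=\sum_jq_{ij}$, and divide row $i$ by $s_i$. The back step is $x_i\leftarrow x_i/s_i$ for $i\in A$.

\item[$\Bypass(A,C)$.] This requires that $A$ and $C$ be disjoint, that $1\notin C$, that $Q_{CC}=0$, and that the last operation on each row of $C$ was a scaling. For $i\in A$ and $j\notin C\cup\{i\}$, set
\[
 q_{ij}\leftarrow q_{ij}+\sum_{k\in C}q_{ik}q_{kj}.
\]
Save $w_{ik}=q_{ik}$ for $i\in A$ and $k\in C$, and set these entries of $Q$ to zero. The back step is
\[
 x_k\leftarrow x_k+\sum_{i\in A}x_iw_{ik},\qquad k\in C .
\]
\end{description}

For an interval $B\subseteq\{2,\ldots,n\}$, define the procedure $\Exit(B)$ recursively. If $|B|=1$, it is $\Scale(B)$. Otherwise, split $B$ into a lower half $A$ and an upper half $C$, whose sizes differ by at most one, and perform
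\begin{equation}\label{eq:exit}
 \Exit(C);\quad\Bypass(A,C);\quad\Exit(A);\quad\Bypass(C,A);\quad\Scale(C).
\end{equation}
The procedure $\Exit(B)$ combines only rows of $B$, so a column that vanishes on these rows continues to do so. It follows by induction that, on completion, $Q_{BB}=0$ and the last operation on each row of $B$ was a scaling. Both calls of $\Bypass$ are therefore legitimate. In exact arithmetic, the rows of $B$ end up as the exit distributions from $B$.

\medskip\noindent\textbf{Algorithm 2 (recursive block-form GTH algorithm).}

\textbf{Forward block-elimination:} Perform $\Exit(\{2,\ldots,n\})$.

\textbf{Back block-form substitution:} Set $x_1=1$ and $x_k=q_{1k}$ for $k\ge2$. Apply the back steps of all operations in reverse order. Return $x/\sum_ix_i$.

\begin{remark}
In exact arithmetic, the last operation in \eqref{eq:exit} divides by one. Its purpose is to remove the mass created or lost by rounding before the rows of $C$ are used by other rows.
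\end{remark}

\subsection{Error and cost}

Suppose that each computed sum of at most $n$ nonnegative numbers equals the exact sum up to $\rd\kappa$, where $\kappa\ge1$. Put
\[
 \lambda=\lceil\log_2n\rceil,\qquad D=(2\kappa+3)(\lambda+3).
\]
Pairwise summation, that is, addition along a balanced binary tree, has $\kappa=\lambda$ and needs no extra operations~\cite{Higham}. Correctly rounded sums have $\kappa=1$.

\begin{lemma}[One operation]\label{lem:operation}
Let $Q$ and $\hat Q$ be the stored matrices before and after an operation, where state $1$ is accessible from every state under $Q$ and row $1$ is not being scaled. There are a rate matrix $Q^*$ and an invertible matrix $Z\ge0$ such that
\[
 L(Q^*)=ZL(Q),
\]
and the following hold, with $t=1$ for $\Scale(A)$ and $t=2\kappa+2$ for $\Bypass(A,C)$.

\textbf{(i)} The rows of $\hat Q$ and $Q^*$ agree up to $\rd t$ in $A$, and exactly outside $A$.

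\textbf{(ii)} The computed back step maps a stored vector $x\ge0$ to $(xZ)\rd t$.

\textbf{(iii)} State $1$ is accessible from every state under $Q^*$ and $\hat Q$.
\end{lemma}

\begin{proof}
For $\Scale(A)$, the computed sums $\hat s_i$ are positive by accessibility. Let $Z$ be diagonal, with entry $1/\hat s_i$ for $i\in A$ and $1$ otherwise, and let $Q^*=ZQ$. Then (i) and (ii) each involve one division. Note also that each new stored row has exact sum $1\rd{\kappa+1}$.

For $\Bypass(A,C)$, let $\sigma_k$ be the exact sum of the stored row $k\in C$. By the preceding observation, $\sigma_k=1\rd{\kappa+1}$. Let $Z$ be the identity matrix with the additional entries
\[
 z_{ik}=q_{ik}/\sigma_k,\qquad i\in A,\ k\in C .
\]
Since $Q_{CC}=0$, row $i\in A$ of $ZL(Q)$ vanishes on $C$. Its entry in a column $j\notin C\cup\{i\}$ is $-(q_{ij}+\sum_{k\in C}z_{ik}q_{kj})$, and its sum is zero. Hence $ZL(Q)=L(Q^*)$ for a rate matrix $Q^*$. Both the operation and its back step use $q_{ik}=z_{ik}\rd{\kappa+1}$ in place of $z_{ik}$, followed by one multiplication and one summation. This gives the count $2\kappa+2$.

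In both cases, rows $2,\ldots,n$ of $L(Q^*)$ are an invertible transformation of the same rows of $L(Q)$. The principal minor on $\{2,\ldots,n\}$ thus remains nonzero, which is equivalent to accessibility of state~1. Finally, $\hat Q$ and $Q^*$ have the same zeros.
\end{proof}

\begin{theorem}[Nearly linear bound]\label{thm:block}
For every irreducible $P$, Algorithm~2 satisfies
\[
 \err\le2nD\eta ,
\]
even if the entries of $P$ are rounded on input. The error is thus $O(n\eta\log^2n)$ with pairwise sums, and $O(n\eta\log n)$ with correctly rounded sums. With pairwise sums, the algorithm uses at most $\frac23n^3+O(n^2\log n)$ additions, multiplications and divisions.
\end{theorem}

\begin{proof}
\emph{Error.} A state belongs to at most $\lambda$ of the intervals that are split. For each of them, \eqref{eq:exit} changes its row by one $\Bypass$ and at most one $\Scale$, apart from the recursive calls. The row is also scaled once as a singleton and rounded once on input. Hence the counts charged to any one row add up to at most
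\begin{equation}\label{eq:perrow}
 \lambda(2\kappa+3)+2\le D .
\end{equation}
There are $n-2$ splits and $n-1$ singletons, so the counts of all back steps add up to $(n-2)(4\kappa+5)+(n-1)$.

After the forward phase, each row $k\ge2$ has the single nonzero entry $q_{k1}=1\rd{\kappa+1}$. The vector with components $1$ and $q_{1k}/q_{k1}$, $k\ge2$, is invariant for this matrix. It agrees with the starting vector of the back substitution up to $\rd{\kappa+1}$.

Now undo one operation, in the notation of Lemma~\ref{lem:operation}. Suppose that the current vector agrees with an invariant vector of $\hat Q$ up to $\rd e$. By Lemma~\ref{lem:row}, it agrees with an invariant vector $x^*$ of $Q^*$ up to $\rd{e+|A|t}$. The vector $x^*Z$ is invariant for $Q$. Since $Z\ge0$, the back step produces it up to $\rd{e+|A|t+t}$.

After undoing all operations and the rounding of the data, we have a multiple of $\pi$ up to $\rd e$, where
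\[
 e\le n\bigl(\lambda(2\kappa+3)+2\bigr)+(n-2)(4\kappa+5)+(n-1)+(\kappa+1)\le nD-(\kappa+1).
\]
The normalization gives $\err\le(2e+\kappa+1)\eta\le2nD\eta$.

\smallskip
\emph{Cost.} When $\Exit(B)$ is called for $B=\{\ell+1,\ldots,\ell+b\}$, the rows of $B$ vanish in all columns beyond $\ell+b$. This follows by induction down the recursion. With $a=|A|$ and $c=|C|$, the two calls of $\Bypass$ thus cost at most $2ac(\ell+a)+2ac\ell$. The function $f(b,\ell)=2b^2\ell+\frac23b^3$ satisfies
\[
 f(a+c,\ell)=f(c,\ell+a)+f(a,\ell)+2ac(\ell+a)+2ac\ell .
\]
So all calls of $\Bypass$ together cost at most $f(n-1,1)\le\frac23n^3$. The scalings cost $O(n^2\log n)$, and the back steps cost $O(n^2)$.
\end{proof}

The same argument applies to elimination by levels, which is the block-form considered in~\cite{GH,BZ}. Partition the states into consecutive levels $L_0,\ldots,L_N$. For $k=N,\ldots,1$, perform $\Exit(L_k)$ and then $\Bypass(L_0\cup\cdots\cup L_{k-1},L_k)$. The first call computes the blocks $G_{k,j}$ of the $RG$-factorization, and the second censors out level $k$. Finish with $\Exit(L_0\setminus\{1\})$, if this set is nonempty, and the back substitution of Algorithm~2.

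\begin{corollary}[Elimination by levels]
For every irreducible $P$, this algorithm satisfies $\err=O\bigl(n(N+\log n)\kappa\eta\bigr)$.
\end{corollary}

\begin{proof}
Each row is rewritten $O(N+\log n)$ times, and there are $O(n)$ operations. In the final matrix, level $0$ is closed and its states other than $1$ lead directly to $1$. The starting vector is therefore again invariant up to $\rd{\kappa+1}$, and the preceding proof applies.
\end{proof}

The factor $n$ in Theorem~\ref{thm:block} reflects the known sensitivity of the problem~\cite{OC93}. We record a short proof.

\begin{proposition}[Limit imposed by the data]\label{prop:data}
Any deterministic method that receives only the off-diagonal entries of $P$, rounded in binary round-to-nearest arithmetic, has $\err\ge\frac12(n-1)\log(1+u)$ for some irreducible $P$.
\end{proposition}

\begin{proof}
Take the birth-and-death chain with upward probabilities $(1+u)/4$ and downward probabilities $1/4$, and the chain with these values interchanged. Their rounded data coincide. The two values of $\log(\pi_n/\pi_1)$ are $\pm(n-1)\log(1+u)$.
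\end{proof}

\section{Censored matrices and infinite-state Markov chains}\label{sec:censored}

For an infinite-state chain, $n$ is a truncation size, and most of the $n$ states are rarely visited. We show that such states contribute little rounding error.

Let $E=\{1,\ldots,\ell\}$ and $B=\{\ell+1,\ldots,n\}$, where $1\le\ell<n$, and let $P^E=(p^E_{ij})$ be the matrix censored to $E$. Performing $\Exit(B)$ and then $\Bypass(E,B)$ produces approximations $\hat p^E_{ij}$ for distinct $i,j\in E$. Start the chain at $i$, and condition on its next visit to $E$ being at $j$. Let $\rho_{ij}$ be the mean number of distinct states of $B$ visited in between. If $p^E_{ij}=0$, put $\rho_{ij}=0$.

\begin{theorem}[Error of the censored matrix]\label{thm:censored}
Let $P$ be a transition matrix under which state $1$ is accessible from every state. Its entries may be rounded on input. If $nD\eta\le1/10$, then for distinct $i,j\in E$,
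\[
 \bigl|\hat p^E_{ij}-p^E_{ij}\bigr|\le D\eta\,(1+4\rho_{ij})\,p^E_{ij}.
\]
\end{theorem}

\begin{proof}
Fix $i$ and $j$. For a rate matrix $Q$ and $l,k\in B$, start the chain at $l$. Let $h_l$ be the probability that it first enters $E$ at $j$. Let $v_{lk}$ be the probability that it visits $k$ before $E$, with $v_{kk}=1$. Define
\[
 F(Q)=p_{ij}+\sum_{l\in B}p_{il}h_l,\qquad F_k(Q)=\sum_{l\in B}p_{il}v_{lk}h_k .
\]
Thus $F_k$ is the part of $F$ carried by excursions through $k$. For the original chain,
\[
 F(P)=p^E_{ij},\qquad\sum_{k\in B}F_k(P)=\rho_{ij}\,p^E_{ij}.
\]
By Lemma~\ref{lem:operation}, the run of $\Exit(B)$ consists of exact steps $L\mapsto ZL$ and of perturbations, which we apply one row at a time.

\smallskip
\emph{Step 1 (exact steps).} Here $Z\ge0$ combines only rows of $B$. Extend $h$ to $E$ by the indicator of $j$. The equations $(Lh)_l=0$ for $l\in B$ are preserved, so $h$ and $F$ do not change.

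Extend $v=(v_{lk})_l$ to $E$ by zero. Then $Lv\ge0$ on $B$, and hence $ZLv\ge0$ on $B$. The new hitting probability $v'$ satisfies $ZLv'=0$ on $B\setminus\{k\}$ and equals $v$ on $E\cup\{k\}$. The maximum principle gives $v'\le v$. So $F_k$ does not increase.

\smallskip
\emph{Step 2 (perturbations).} By Lemma~\ref{lem:row}(ii), a perturbation $\rd t$ of any row changes each $F_k$ by $\rd{4t}$. In view of \eqref{eq:perrow}, we therefore have
\[
 F_k\le e^{4nD\eta}F_k(P)
\]
at all times. Now suppose that row $k$ itself is perturbed by $\rd t$. Neither $F-F_k$ nor $v_{lk}$ depends on this row, and $h_k$ changes by $\rd{2t}$. So $F$ changes by at most
\[
 (e^{2t\eta}-1)F_k\le2t\eta\,e^{6nD\eta}F_k(P).
\]
Summing over all perturbations, and using \eqref{eq:perrow} again, we find that the matrix $\hat Q$ left by $\Exit(B)$ satisfies
\[
 \bigl|F(\hat Q)-p^E_{ij}\bigr|\le2e^{0.6}D\eta\,\rho_{ij}\,p^E_{ij}.
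\]

\smallskip
\emph{Step 3 (the last operation).} Since $\hat Q_{BB}=0$, we now have $h_k=\hat q_{kj}/\sigma_k$, where $\sigma_k$ is the sum of row $k$. Lemma~\ref{lem:operation} and the rounding of row $i$ give $\hat p^E_{ij}=F(\hat Q)\rd{2\kappa+3}$. Because $(2\kappa+3)\eta\le D\eta/4\le1/80$, the number $\zeta=e^{(2\kappa+3)\eta}-1$ satisfies $\zeta\le D\eta$ and $2e^{0.6}(1+\zeta)\le4$. The result follows.
\end{proof}

Now let $P$ be irreducible and positive recurrent on $\{1,2,\ldots\}$, and fix $E=\{1,\ldots,\ell\}$. For $i\in E$, let $m_i<\infty$ be the mean time to return to $E$. Let $\beta_i(n)$ be the probability of visiting a state larger than $n$ before returning; it tends to zero as $n\to\infty$. The \emph{first-column augmentation} of size $n$ redirects to state~1 every transition from $\{1,\ldots,n\}$ to a larger state.

\begin{corollary}[Censoring an infinite-state chain]\label{cor:infinite}
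Compute $\hat p^E_{ij}$ from the first-column augmentation of size $n>\ell$. If $nD\eta\le1/10$, then the censored matrix $P^E$ of the infinite-state chain satisfies
\[
 \sum_{j\in E\setminus\{i\}}\bigl|\hat p^E_{ij}-p^E_{ij}\bigr|\le2\beta_i(n)+4m_iD\eta,\qquad i\in E .
\]
With pairwise sums, the rounding term is $O(m_i\eta\log^2n)$.
\end{corollary}

\begin{proof}
State~1 is accessible from every state of the augmented chain. Run the two chains together from $i$ until the original one returns to $E$ or exceeds $n$. The augmented chain is then in $E$, so its mean return time is at most $m_i$. The two return states differ with probability at most $\beta_i(n)$, which gives the first term.

A return time is at least one plus the number of distinct states visited outside $E$. For the augmented chain, therefore, $\sum_{j\ne i}(1+4\rho_{ij})p^E_{ij}\le4m_i$. Theorem~\ref{thm:censored} gives the second term.
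\end{proof}

\section{A numerical example}\label{sec:example}

Take the chain of Theorem~\ref{thm:lower}(b), with $n=2700$, $m=900$ and $u=2^{-53}$. Table~\ref{tab} evaluates our inequalities for this chain. Its entries are proved bounds, not measurements. In the run described by the first line, all nonzero numbers lie between $2^{-920}$ and $2^{920}$. That error therefore occurs in IEEE double precision.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
Method & Error & Obtained from\\ \hline
Algorithm 1$^*$ & $\err\ge3.6\times10^8\,u$ & \eqref{eq:lower} and \eqref{eq:y}\\
Algorithm 1 & $\err\le8.1\times10^7\,u$ & Theorem~\ref{thm:quadratic}\\
Algorithm 2, pairwise sums & $\err\le2.2\times10^6\,u$ & Theorem~\ref{thm:block}\\ \hline
\end{tabular}
\caption{Error bounds for three forms of the GTH algorithm with the same leading cost}
\label{tab}
\end{table}

\section{Concluding words}\label{sec:final}

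Three forms of the GTH algorithm that agree in exact arithmetic have different worst-case accuracy. With left-to-right sums, and for $n^2u\le1$, the error has order $n^3u$ when elimination starts from the first state and order $n^2u$ when it starts from the last. A program of the first kind gains the quadratic bound simply by summing each pivot in the opposite direction. The recursive block-form with pairwise sums reduces the bound to $O(nu\log^2n)$.

We have not determined the best constants. We also do not know whether a subtraction-free algorithm in the working precision can achieve $O(nu)$. Finally, the chains in Theorem~\ref{thm:lower} need binary exponents of order $n$. The worst case for a fixed exponent range and much larger $n$ remains open.

\end{document}
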